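\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\av}[1]{\bigl\langle #1\bigr\rangle}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\Fus}{Fus}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{A Chain Rule for Shapley Values:\\ Attributing Hard Decisions of Interacting Models with Optimal Error}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shapley values of a score do not determine those of the decision or probability computed from it. Neyman's limit theorem gives an approximate rule when the score is additive. We prove a chain rule for scores with interactions. It fuses coalition averages of the score with a path integral of the output function, and it is exactly complete. For a hard decision it says that the Shapley value is close to the normalized weighted Banzhaf value of the score, taken at the masking rate at which the mean score crosses the threshold.

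Let $\Delta$ be the largest relative feature size, and suppose that the total interaction of each feature with the others is at most $K$ times its size. Four theorems are proved. (T1)~For monotone scores and transversal crossings, the $\ell_1$ error of the rule is $O(K\sqrt\Delta)$, whatever the number of features and the distribution of their sizes. (T2)~For arbitrary signs and $n$ features it is $O(K\Delta\sqrt n)$. (T3)~A bound on the mean interaction suffices for most thresholds, which covers all monotone submodular and supermodular games. (T4)~The bound in T1 is optimal in both parameters, and the dependence on $n$ in T2 is necessary. The score need not be smooth or depend on finitely many linear statistics. As an application, the GRALIS attribution of a monotone multilinear model, which is known to violate completeness, is asymptotically the Shapley value of an explicit concave transform of the model.
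\end{abstract}

\section{Introduction}

A classifier computes a score and passes it through a steep function, such as a sigmoid or a threshold. Gradient attribution handles this last step by the chain rule. Coalition attribution has no such rule, and in practice the attributions of the score are often rescaled by a common factor~\cite{lundberg,shrikumar}.

Fanale~\cite{fanale}, motivated by evidence that coalition and gradient methods are complementary~\cite{gevaert}, proposed to fuse them in one estimator, GRALIS. On a multilinear model, its uniform-kernel version gives each member of an interaction of order $d$ the share $1/d^2$. The Shapley share is $1/d$, so completeness is lost. That analysis raises the question studied here: when can part of a coalition computation be replaced by a gradient computation while keeping completeness and, approximately, the Shapley value itself?

Let $h(x)$ be the score on a mask $x\in\{0,1\}^n$. Keep each feature independently with probability $p$. Let $f(p)$ be the mean score and $\beta_j(p)$ the mean marginal contribution of feature $j$. We prove that
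\begin{equation}\label{eq:chain}
 \Sh_j(g\circ h)\;\approx\;\int_0^1 g'(f(p))\,\beta_j(p)\,dp,
\end{equation}
with an error that does not depend on the steepness of $g$. For a threshold crossed upward at $p=q$, the right side becomes $\beta_j(q)/f'(q)$.

If $g'$ varies slowly, \eqref{eq:chain} follows from concentration of $h$. For a threshold it does not. Whether feature $j$ is pivotal depends on the law of $h$ at the resolution of that feature's contribution. This is much finer than the standard deviation of $h$, and the law can be concentrated on a lattice.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A chain rule through discontinuities.} Theorems~\ref{t1} and~\ref{t2} bound the error of~\eqref{eq:chain} for hard decisions using only first and second differences of the score. Individual interactions may be as large as main effects.
\item \textbf{Submodular and supermodular games.} Theorem~\ref{t3} gives the rule at most thresholds for these classes, with no further condition on interactions.
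\item \textbf{The range of validity.} By Theorem~\ref{t4}, the worst-case error for monotone scores tends to zero exactly when $K\sqrt\Delta$ does.
\item \textbf{Consequences for attribution methods.} Section~\ref{sec:models} treats smooth output functions, pooled networks with nonsmooth local layers, Integrated Gradients, and GRALIS.
\end{enumerate}

\paragraph{Paper organization.}
Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:framework} states the four theorems, Section~\ref{sec:models} applies them, and Section~\ref{sec:conclusions} lists limitations. Appendices~\ref{app:main} and~\ref{app:mean} contain the deferred proofs.

\section{Background and Related Work}\label{sec:background}

\subsection{Coalition and Gradient Attribution}

For $G:\{0,1\}^n\to\R$, let $D_jG(x)=G(x|_{x_j=1})-G(x|_{x_j=0})$. Let $\E_p$ denote expectation over independent Bernoulli$(p)$ coordinates.

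\paragraph{Shapley value.} Owen's formula~\cite{owen} is
\[
 \Sh_j(G)=\int_0^1\E_pD_jG\,dp .
\]
The integrand is the weighted Banzhaf value with parameter $p$, one of the semivalues of~\cite{dnw}. Completeness is the identity $\sum_j\Sh_j(G)=G(\one)-G(\mathbf 0)$.

\paragraph{Integrated Gradients.} For differentiable $F$ on $[0,1]^n$, this method assigns $\int_0^1\partial_jF(p\one)\,dp$ to feature $j$~\cite{sty}. It is the diagonal formula of Aumann and Shapley~\cite{as}. Exact and limiting agreement with the Shapley value has been studied for attribution in~\cite{hama,belahcen,stiller}.

\subsection{Limit Theorems and the Remaining Gap}

Aumann and Shapley~\cite{as} proved convergence to the diagonal formula for smooth functions of finitely many nonatomic measures. The closest earlier result is Neyman's theorem~\cite{neyman81,neyman82}. For nonnegative weights $w$ summing to one and a quota bounded away from $0$ and $1$, it says that the Shapley value of the weighted voting game approaches $w$ in $\ell_1$ as $\max_jw_j\to0$.

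Kurz~\cite{kurz1,kurz2} studied quantitative versions and showed that no bound linear in the largest weight holds. Bennett et al.~\cite{bennett} proved $\ell_2$ approximations for regular linear threshold functions. Neyman and Smorodinsky~\cite{ns} treated nonsmooth functions of vector measures with infinitely many sufficiently varied atoms.

All these games are functions of finitely many additive statistics. A coverage function or a convolutional network does not have this form, because a feature keeps interacting strongly with its neighbors as $n$ grows. Nonlinear renewal theory~\cite{lai} also starts from an additive walk, with a fixed step distribution and a slowly changing perturbation. For additive scores, Theorem~\ref{t1} specializes to a quantitative form of Neyman's theorem. Our subject is the non-additive case, for which we know of no comparable limit theorem.

\paragraph{Tools taken from elsewhere.} The proofs use the Margulis--Russo differentiation formula, the score-function identity, and dyadic smoothing of Littlewood--Paley type. Dividing by a directional derivative before integrating by parts is familiar from Malliavin calculus. Combining pathwise and score-function derivatives is standard in gradient estimation~\cite{rebar}. Here the features are divided between the two anew at each scale, and completeness links the two groups.

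\section{The Chain Rule Framework}\label{sec:framework}

\subsection{Definitions and Notation}

A \emph{score} is a nonconstant function $h:\{0,1\}^n\to\R$. Put
\[
 d_j=D_jh,\qquad f(p)=\E_ph,\qquad \beta_j(p)=\E_pd_j,\qquad v_y=1[h\ge y].
\]
Then $f'=\sum_j\beta_j$. The score is \emph{monotone} if every $d_j$ is nonnegative.

\begin{definition}[Sizes and interactions]\label{def:size}
Throughout, $w_1,\dots,w_n$ are positive numbers with
\[
 |d_j(x)|\le w_j\quad\text{for all }j,x,\qquad \sum_jw_j=1,
\]
and $\Delta=\max_jw_j$. This can be arranged by rescaling $h$. An \emph{interaction constant} is a number $K\ge1$ such that
\[
 \sum_i|D_iD_jh(x)|\le Kw_j\quad\text{for all }j,x.
\]
The \emph{mean interaction} is $I=\int_0^1\E_p\sum_{i,j}|D_iD_jh|\,dp$.
\end{definition}

Note that $D_jD_jh=0$, $I\le K$, $\|w\|_2^2\le\Delta$, and $|f''|\le\|\beta'\|_1\le K$.

\begin{definition}[Fused attribution]
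For $g\in C^1$, let $\Fus(g,h)=\int_0^1g'(f(p))\beta(p)\,dp$. For a noncritical level $y$ of $f$, let
\[
 \Fus(y)=\sum_{q\in(0,1):\,f(q)=y}\frac{\beta(q)}{|f'(q)|}.
\]
\end{definition}

If $f$ is nonconstant, a change of variables gives $\Fus(g,h)=\int g'(y)\Fus(y)\,dy$. The entries of $\Fus(g,h)$ sum to $g(h(\one))-g(h(\mathbf0))$, so the attribution is exactly complete. It equals the Shapley value when $g$ is affine, and Integrated Gradients when $h$ is affine.

\begin{definition}[Transversality]
Let $0<c\le1/2$. A point $q\in[c,1-c]$ is a \emph{$c$-crossing} of $y$ if $f(q)=y$ and $|f'(q)|\ge c$. The level $y$ is \emph{$c$-regular} if $Q=f^{-1}(y)$ is a nonempty set of at most $1/c$ points, all of them $c$-crossings, and $|f(p)-y|\ge c\dist(p,Q)$ on $[0,1]$.
\end{definition}

\subsection{Theorem 1: Monotone Scores}

\begin{theorem}[Chain rule for monotone decisions]\label{t1}
If $h$ is monotone and $q$ is a $c$-crossing of $y$, then
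\[
 \Bigl\|\Sh(v_y)-\frac{\beta(q)}{f'(q)}\Bigr\|_1\le C\,K\sqrt\Delta,
\]
where $C$ depends only on $c$.
\end{theorem}

\begin{proof}[Proof idea]
Write the threshold as a smooth step of width $\Delta$ plus bumps of widths $\delta=\Delta,\Delta/2,\dots$. At most $1/\delta$ features are larger than $\delta$. If the score spends time $O(\delta)$ inside the bump, the score-function identity bounds their attributions by about $\sqrt\delta$.

The smaller features may be arbitrarily many. However, they act on the bump through its derivative, so any signed sum of their contributions is a slowly varying multiple of their total. By completeness, this total cancels that of the large features. The same estimate bounds the time spent inside finer bumps, which closes an induction over scales. The full proof is in Appendix~\ref{app:main}.
\end{proof}

\subsection{Theorem 2: Scores of Arbitrary Sign}

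\begin{theorem}[Chain rule without monotonicity]\label{t2}
For every score and every $c$-regular level $y$,
\[
 \|\Sh(v_y)-\Fus(y)\|_1\le C\,K\Delta\sqrt n,
\]
where $C$ depends only on $c$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For features of comparable size, $\Delta=O(1/n)$, and both theorems give $O(K/\sqrt n)$.

\subsection{Theorem 3: Mean Interactions and Submodular Games}

\begin{theorem}[Most thresholds]\label{t3}
There is an absolute constant $C$ such that every monotone score satisfies
\[
 \int_{h(\mathbf0)}^{h(\one)}\|\Sh(v_y)-\Fus(y)\|_1\,dy\le C\bigl((1+I)\sqrt\Delta\bigr)^{1/3}.
\]
If $h$ is also submodular or supermodular, then $I\le1$ and the bound is $O(\Delta^{1/6})$.
\end{theorem}

The inequality is proved in Appendix~\ref{app:mean}. For the last assertion, all second differences have the same sign, so $I=|f'(1)-f'(0)|\le1$.

\subsection{Theorem 4: Optimality}

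\begin{theorem}[Lower bounds]\label{t4}
There is an absolute $c_0>0$ with the following properties. In both examples the level $0$ is $\frac12$-regular.
\begin{itemize}
\item[(a)] For all large even $n$ and all $K\ge1$, some monotone score with $w_j=1/n$ and interaction constant $K$ has
$\|\Sh(v_0)-\Fus(0)\|_1\ge c_0\min\{1,K\sqrt\Delta\}$.
\item[(b)] For all large even $N$ and all even $n\ge3N$, some additive score with $1/(2N)\le\Delta\le1/N$ has
$\|\Sh(v_0)-\Fus(0)\|_1\ge c_0\Delta\sqrt n$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Choose signs $\sigma_j$ with sum zero. Put $\lambda=\min\{K,\sqrt n\}/3$ and
\[
 s=\frac1{\sqrt n}\sum_j(x_j-\tfrac12),\quad t=\frac1{\sqrt n}\sum_j\sigma_jx_j,\quad
 G=(1-\cos s)\sin t,\quad h=\frac{s}{2\sqrt n}+\frac{\lambda G}{2n}.
\]
We have $|D_jG|\le3/\sqrt n$ and $|D_iD_jG|\le5/n$. Hence $0\le d_j\le1/n$ and $K$ is an interaction constant. Exchanging the two sign classes negates $G$, so $f(p)=(p-\frac12)/2$.

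Since $|G|\le|s|$, the decision is $v_0=1[s\ge0]$. It is symmetric, so $\sigma\cdot\Sh(v_0)=0$. On the other hand, Taylor's formula gives
\[
 \sigma\cdot\Fus(0)=\frac\lambda n\sum_j\sigma_j\E_{1/2}D_jG
 =\frac\lambda{\sqrt n}\Bigl(\E_{1/2}[(1-\cos s)\cos t]+O(n^{-1/2})\Bigr).
\]
By the central limit theorem, the expectation tends to $(1-e^{-1/8})e^{-1/8}>0$.

(b) This is a signed variant of the games with heavy and light players in~\cite{kurz2}. Write $n=N+2\ell$, choose signs $(\sigma_j)_{j>N}$ with sum zero, and put
\[
 h=\frac{1-\epsilon}N\sum_{j\le N}(x_j-\tfrac12)+\frac\epsilon{2\ell}\sum_{j>N}\sigma_jx_j,\qquad 0<\epsilon<\frac1{2N}.
\]
A light feature of positive sign is pivotal exactly when $N/2$ heavy features are present and the signed sum of the other light features is $-1$. The probability of the first event has integral $\Omega(1/N)$ over $p\in[\frac14,\frac34]$. The second event is independent of it and has probability $\Omega(\ell^{-1/2})$ on that range, by the local limit theorem. These $\ell$ features therefore have total Shapley value $\Omega(\sqrt\ell/N)$. Their total fused attribution is at most $\epsilon$, which may be taken arbitrarily small.
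\end{proof}

\section{Consequences and Comparison of Attribution Rules}\label{sec:models}

\subsection{Probabilities and Other Output Functions}

\begin{corollary}\label{cor:link}
Suppose $f$ is nonconstant and $\|\Sh(v_y)-\Fus(y)\|_1\le\epsilon$ for all $y$ in a measurable set $Y$. Then every $g\in C^1$ satisfies
\[
 \|\Sh(g\circ h)-\Fus(g,h)\|_1\le\epsilon\int_Y|g'(y)|\,dy+2\sup_{y\notin Y}|g'(y)|.
\]
\end{corollary}

\begin{proof}
By linearity, $\Sh(g\circ h)=\int g'(y)\Sh(v_y)\,dy$. Split $g'$ into its parts on and off $Y$. Since $\sum_j|d_j|\le1$, the second part contributes at most its supremum to the $\ell_1$ norm of either attribution.
\end{proof}

For a sigmoid centered in the interior of $Y$, the first term is at most $\epsilon$ and the second decays exponentially in the gain.

\subsection{Pooled Networks and Integrated Gradients}

Let $h=H\circ z$, where $z=\sum_\alpha z_\alpha$ takes values in a Euclidean space of any dimension and each $z_\alpha$ is an arbitrary function of at most $r$ features. This describes convolutional or message-passing layers followed by average pooling. Those layers may be nonsmooth or quantized.

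Put $w_j=\sum_\alpha\max_x\|D_jz_\alpha(x)\|$, discard unused features, and rescale so that $\sum_jw_j=1$. Assume that the head $H$ is $1$-Lipschitz with $L$-Lipschitz gradient. Define
\[
 \bar z(p)=\E_pz,\qquad \gamma_j(p)=\nabla H(\bar z(p))\cdot\E_pD_jz .
\]

\begin{proposition}\label{prop:net}
The number $K=2r+L$ is an interaction constant for $h$. If $K\sqrt\Delta$ is small enough in terms of $c$, then each $c$-crossing $q$ of $y$ lies within $CL\Delta$ of a point $q^*$ with $H(\bar z(q^*))=y$, and
\[
 \Bigl\|\frac{\beta(q)}{|f'(q)|}-\frac{\gamma(q^*)}{|\sum_j\gamma_j(q^*)|}\Bigr\|_1\le CK\sqrt\Delta .
\]
Here $C$ depends only on $c$.
\end{proposition}

\begin{proof}
The difference $d_j$ is the inner product of $D_jz$ with the average of $\nabla H$ on the segment from $z(x)$ to its value with bit $j$ flipped. Thus $|d_j|\le w_j$. Flipping bit $i\ne j$ moves each endpoint by at most $w_i$, so $|D_iD_jh|\le\|D_iD_jz\|+Lw_iw_j$. Also $\sum_i\|D_iD_jz\|\le2(r-1)w_j$. This proves the first claim.

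The Efron--Stein inequality gives $\E_p\|z-\bar z(p)\|^2\le\Delta$. Hence $|f-H\circ\bar z|\le L\Delta$ and $\|\beta(p)-\gamma(p)\|_1\le2L\sqrt\Delta$. Since $|f'|\ge c/2$ within distance $c/(2K)$ of $q$, the intermediate value theorem gives $q^*$. Finally, $\|\beta(q)-\beta(q^*)\|_1\le CKL\Delta\le CK\sqrt\Delta$, and both denominators are bounded below in terms of $c$.
\end{proof}

Under either Theorem~\ref{t1} or Theorem~\ref{t2}, the Shapley value of the decision is therefore approximated by local coalition averages and one gradient of the head per crossing. If $r=1$, then $\bar z$ is the straight path, and the result is Integrated Gradients in the limit of a sharp threshold.

\subsection{Interaction Shares and GRALIS}

Write $h=\sum_T\mu(T)\prod_{j\in T}x_j$. Then $\beta_j(p)=\sum_{T\ni j}\mu(T)p^{|T|-1}$, which gives Table~\ref{tab:shares}. The decision weights interaction orders geometrically, whereas the score weights them harmonically. So a common rescaling cannot in general convert one attribution into the other.

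\begin{table}[ht]
\centering
\caption{Share of $\mu(T)$ given to each member of a set $T$ of size $d$, for a monotone score.}\label{tab:shares}
\begin{tabular}{lll}
\toprule
Attribution & Share & Status\\
\midrule
Shapley value of the score & $1/d$ & exact\\
Uniform-kernel GRALIS, multilinear model & $1/d^2$ & exact~\cite{fanale}\\
Shapley value of the decision & $q^{d-1}/f'(q)$ & Theorems~\ref{t1} and~\ref{t3}\\
Shapley value of $g\circ h$ & $\int_0^1g'(f(p))p^{d-1}dp$ & Corollary~\ref{cor:link}\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[The output that GRALIS explains]
Let $h$ be monotone and let $\phi_j=\sum_{T\ni j}\mu(T)/|T|^2$. Define the concave function
$g(y)=\int_{h(\mathbf0)}^y\log(1/f^{-1}(t))\,dt$. Then $\sum_j\phi_j=g(h(\one))-g(h(\mathbf0))$ exactly, and
\[
 \|\phi-\Sh(g\circ h)\|_1\le C\epsilon\log(e/\epsilon),\qquad \epsilon=\min\bigl\{1,((1+I)\sqrt\Delta)^{1/3}\bigr\},
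\]
with $C$ absolute.
\end{corollary}

\begin{proof}
Since $\int_0^1p^{d-1}\log(1/p)\,dp=1/d^2$, we have $\phi=\int g'(y)\Fus(y)\,dy$. This gives the first claim. On levels $y\ge f(\epsilon)$, use $g'\le\log(1/\epsilon)$ and Theorem~\ref{t3}. On the other levels, $\Sh(v_y)$ and $\Fus(y)$ are probability vectors. These levels contribute at most $2\int_0^\epsilon\log(1/p)f'(p)\,dp\le2\epsilon\log(e/\epsilon)$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Coalition averaging of a score, followed by a path integral of the output function, is exactly complete and approximates the Shapley value of the composition. This remains true for hard decisions and for scores with strong local interactions. For monotone scores the worst-case error has order $\min\{1,K\sqrt\Delta\}$.

\paragraph{Limitations and future work.}
\textit{Constants.} We have not tracked the dependence on $c$. The slope $c$ is measured after the normalization in Definition~\ref{def:size}, so it is small when contributions largely cancel. The bounds are not numerical certificates for coarse segmentations, and no experiments are reported.

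\textit{Mean interactions.} The exponent $1/3$ in Theorem~\ref{t3} is not claimed to be optimal.

\textit{Ties.} The results do not cover a mean path that meets several decision boundaries at one point. Two-house voting games show that a limit can fail to exist for nonsmooth boundaries~\cite{ns}.

\appendix

\section{Deferred Proofs of Theorems~\ref{t1} and~\ref{t2}}\label{app:main}

\subsection{Elementary identities}

Let $x^j$ be $x$ with bit $j$ flipped, write $\tilde x=x-p\one$, and put $\av\Gamma=\int_0^1\E_p\Gamma(p,x)\,dp$. For $\Gamma$ Lipschitz in $p$, direct computation gives
\begin{align}
 D_j(FG)&=F\,D_jG+G(x^j)\,D_jF,\label{prod}\\
 \frac d{dp}\E_p\Gamma&=\E_p\Bigl[\partial_p\Gamma+\sum_jD_j\Gamma\Bigr],\label{russo}\\
 \sum_ja_j\E_pD_j\Gamma&=\frac{\E_p[\Gamma\;a\cdot\tilde x]}{p(1-p)}\qquad(a\in\R^n).\label{score}
\end{align}
Cauchy--Schwarz in~\eqref{score} yields
\begin{equation}\label{bessel}
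 \sum_j|\E_pD_j\Gamma|\le\Bigl(\frac{n\Var_p\Gamma}{p(1-p)}\Bigr)^{1/2}.
\end{equation}
If $|D_jG|\le a_j$, the increments of the Doob martingale of $G$ are bounded by $a_j|x_j-p|$. Orthogonality and Burkholder's fourth-moment inequality give
\begin{equation}\label{moments}
 \Var_pG\le\|a\|_2^2,\qquad \E_p(G-\E_pG)^4\le Cp(1-p)\|a\|_2^4 .
\end{equation}

\subsection{Scales and cutoffs}

Fix a $c$-crossing $q$. Subtracting a constant and, if necessary, negating $h$, assume $f(q)=0$ and $f'(q)\ge c$. To allow for negation, let $\theta$ be the indicator of either $[0,\infty)$ or $(0,\infty)$, and put $v=\theta(h)$. Constants depend only on $c$. Until Section~\ref{app:end}, assume that
\[
 \eta:=K\sqrt\Delta
\]
is smaller than a suitable such constant. In particular $K\le\Delta^{-1/2}$ and $\sqrt\Delta\le\eta$.

For $k\ge0$ and a variable level $y\in\R$, put
\[
 \delta_k=2^{-k}\Delta,\quad S_k=\{j:w_j\le\delta_k\},\quad m_k=\sum_{j\in S_k}d_j,\quad b_k=\Bigl(1+\frac{|h-y|}{\delta_k}\Bigr)^{-3}.
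\]
Then $|D_im_k|\le Kw_i$, and at most $1/\delta_k$ features lie outside $S_k$. For $j\in S_k$ we have $b_k(x^j)\le8b_k(x)$.

Let $\rho=c/(8K)$ and $P=[q-2\rho,q+2\rho]\subset[c/2,1-c/2]$. On $P$ we have $\E_pm_0=f'(p)\ge3c/4$. With $\zeta(t)=\min\{1,(t-1)_+\}$, define
\[
 \chi=1-\zeta(|p-q|/\rho),\qquad \psi=\zeta(4m_0/c),\qquad \varphi_k=\chi\,\psi\,\zeta(m_k/\eta).
\]
Thus $\varphi_0=\chi\psi$. If $h$ is monotone, $\varphi_k$ is nonincreasing in $k$. In all cases
\begin{equation}\label{cutoff}
 |\partial_p\varphi_k|\le C/\sqrt\Delta,\qquad |D_i\varphi_k|\le Cw_i/\sqrt\Delta .
\end{equation}
The set $\Omega=\{(p,x):p\in P,\ m_0(x)\ge c/8\}$ contains $(p,x)$ whenever $\varphi_0(p,\cdot)$ is nonzero at $x$ or at a neighbor of $x$.

For $p\in P$, \eqref{moments} gives $\mathbb P_p(m_0<5c/8)\le C\eta^4$. Off this event, $\psi=1$ and every $D_j\psi$ vanishes. Since $\sum_j|D_j\psi|\le CK$ and $|P|\le1/K$,
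\begin{equation}\label{rare}
 \mathbb P_p(\psi\ne1)\le C\eta^4\quad(p\in P),\qquad \sum_j\av{\chi^4|D_j(\psi^4)|}\le C\eta^4 .
\end{equation}

\subsection{Time spent near a level}

\begin{lemma}\label{lem:occ}
(i) For every $y$ and every $a$ with $\|a\|_2\le1$,
\[
 \av{1_\Omega b_0(1+|a\cdot\tilde x|^4)}\le C\Delta.
\]
(ii) Let $\sigma\in\{\pm1\}^n$ and $W_\sigma=|\sum_j\sigma_j(d_j-\beta_j(q))|$. For $y=0$,
\[
 \av{1_\Omega b_0W_\sigma}\le C\Delta\eta.
\]
\end{lemma}

\begin{proof}
Let $\Theta(t)=\frac12(1+t/\sqrt{t^2+A^2\Delta^2})$ and $\tilde\psi=\zeta(16m_0/c)$. Since $|(\log\Theta')'|\le2/(A\Delta)$,
\[
 D_j[\Theta(h-y)]=\Theta'(h-y)\bigl(d_j+O(w_j/A)\bigr).
\]
Fix $A$ large in terms of $c$. Suppose $t_j=1+O(|a_j|)$ with an absolute implied constant. As $\sum_j|a_j|w_j\le\sqrt\Delta$, and $m_0\ge c/16$ wherever $\tilde\psi\ne0$, we obtain
\begin{equation}\label{drift}
 \tilde\psi\sum_jt_jD_j[\Theta(h-y)]\ge\frac c{32}\,\tilde\psi\,\Theta'(h-y)\ge\frac{1_\Omega b_0}{C\Delta}.
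\end{equation}

(i) Tilt the Bernoulli$(p)$ law by $e^{a\cdot\tilde x}$. The normalizing constant is at most $e^{1/8}$, by Hoeffding's lemma. The tilted law, with expectation $\E_p^a$, is a product law with means $\pi_j(p)=pe^{a_j}/(1-p+pe^{a_j})$, and $\pi_j'=1+O(|a_j|)$. By~\eqref{prod} and~\eqref{drift},
\[
 \frac d{dp}\E_p^a[\tilde\psi\,\Theta(h-y)]=\sum_j\pi_j'\,\E_p^aD_j[\tilde\psi\,\Theta(h-y)]\ge\frac{\E_p^a[1_\Omega b_0]}{C\Delta}-CK.
\]
Integrating over $P$ gives $\av{1_\Omega b_0e^{a\cdot\tilde x}}\le C\Delta$. Apply this to $a$ and $-a$, and use $1+t^4\le C(e^t+e^{-t})$.

(ii) Put $B=\tilde\psi W_\sigma$. Then $0\le B\le2$ and $|D_jB|\le CKw_j$. Also $\E_qB\le\eta$ by~\eqref{moments}. Integrate~\eqref{russo} for $B\,(\Theta(h)-1[p>q])$ over each half of $P$. The boundary terms at $q$ add up to $\E_qB$, and the other two are nonpositive. Using~\eqref{prod}, and~\eqref{drift} with $t_j=1$,
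\[
 \frac{\av{1_\Omega b_0W_\sigma}}{C\Delta}\le\eta+CK\sum_jw_j\int_P\E_p\bigl|\Theta(h(x^j))-1[p>q]\bigr|\,dp .
\]
On $P$, $f(p)$ has the sign of $p-q$ and modulus at least $3c|p-q|/4$. Chebyshev's inequality and the quadratic tails of $\Theta$ bound the integrand by $C\min\{1,\Delta/(p-q)^2\}$. Its integral is at most $C\sqrt\Delta$.
\end{proof}

For the finer scales, define
\[
 U_k=\sup_y\frac{\av{\varphi_k^4b_k}}{\delta_k}<\infty,\qquad \omega_k=1_\Omega(\varphi_k+2^{-k})^3,\qquad
 \varepsilon_k=2^{-k/4}\sqrt\Delta\,(1+U_k)^{3/4}.
\]
Lemma~\ref{lem:occ}(i) and $b_k\le b_0$ give $U_0\le C$ and $\av{\omega_k^{4/3}b_k}\le C\delta_k(1+U_k)$. If $\|a\|_2^2\le2/\delta_k$, H\"older's inequality and the same lemma give
\begin{equation}\label{holder}
 \av{\omega_kb_k(\Delta^{-1/2}+|a\cdot\tilde x|)}\le C\delta_k^{-1/2}\bigl(\delta_k(1+U_k)\bigr)^{3/4}\Delta^{1/4}=C\varepsilon_k .
\end{equation}

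\subsection{Transfer from small features to large features}\label{app:transfer}

Fix an even, strictly positive Schwartz function $\kappa(t)=\int\hat\kappa(\xi)e^{\ii\xi t}d\xi$ with integral one and with $\hat\kappa$ supported in $[-c/16,c/16]$. To construct one, square a real even Schwartz function of small bandwidth, convolve the square with itself, and normalize. Put
\[
 \theta_k(t)=\int_{-\infty}^{t/\delta_k}\kappa,\qquad \Psi(t)=\int_t^{2t}\kappa .
\]
Then $\theta_{k+1}(t)-\theta_k(t)=\Psi(t/\delta_k)$. The function $\Psi$ is Schwartz, and $\hat\Psi$ is smooth and supported in $[-c/8,c/8]$.

Write $R\prec u$ if $|\partial_\xi^\nu R|\le C_\nu u$ on $|\xi|\le c/8$ for every $\nu\ge0$. At scale $k$, put $e_\xi=\exp(\ii\xi(h-y)/\delta_k)$. If $R\prec u$, and $R$ is smooth and supported in that interval, integration by parts in $\xi$ gives
\begin{equation}\label{local}
 \Bigl|\int Re_\xi\,d\xi\Bigr|\le Cub_k .
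\end{equation}
For $j\in S_k$ we have the exact identity
\begin{equation}\label{lambda}
 D_je_\xi=\frac{\ii\xi}{\delta_k}\lambda_je_\xi,\qquad
 \lambda_j=\int_0^{d_j}\exp\bigl(\ii\xi(1-2x_j)t/\delta_k\bigr)\,dt .
\end{equation}
Because $|d_j|\le\delta_k$,
\begin{equation}\label{symbols}
 \lambda_j\prec|d_j|,\qquad D_j\lambda_j\prec w_j,\qquad D_i\lambda_j\prec|D_iD_jh|\quad(i\ne j).
\end{equation}
Let $\Lambda=\sum_{j\in S_k}\lambda_j$. If $h$ is monotone, then $\operatorname{Re}\Lambda\ge m_k/2$ and $\Lambda\prec m_k$, so $1/\Lambda\prec1/m_k$. For arbitrary signs and $k=0$, we have $|\Lambda-m_0|\le|\xi|/2\le c/16$, so $1/\Lambda\prec1$ on $\Omega$.

For any $R$, put $\Gamma=\int Re_\xi\,d\xi$. The product rule gives the transfer identity
\begin{equation}\label{transfer}
 \sum_{j\in S_k}\int R\,D_je_\xi\,d\xi=\sum_{j=1}^nD_j\Gamma-\sum_{j\notin S_k}D_j\Gamma-\sum_{j\in S_k}\int(D_jR)\,e_\xi(x^j)\,d\xi .
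\end{equation}

Call functions $a_j(p,x)$, $j\in S_k$, \emph{admissible at scale $k$} if they are Lipschitz in $p$, vanish wherever $\varphi_k$ does, and satisfy
\begin{equation}\label{adm}
 |a_j|\le C\omega_k,\qquad |\partial_pa_j|\le\frac{C\omega_k}{\sqrt\Delta},\qquad |D_ia_j|\le\frac{C\omega_kw_i}{\sqrt\Delta}\quad(i\in S_k).
\end{equation}
By~\eqref{cutoff}, flipping a bit in $S_k$ changes any $\varphi_l$ by at most $2^{-k}$. Hence $\pm\varphi_k^4$ is admissible at scale $k$. If $h$ is monotone, so are $\pm\varphi_l^4$ and $\varphi_l^4\,\eta/\max\{m_l,\eta\}$ for every $l\ge k$, with constants independent of $k$ and $l$.

\begin{lemma}\label{lem:transfer}
Let $(a_j)$ be admissible at scale $k$.

(i) If $h$ is monotone, then for every $y$,
\[
 \Bigl|\sum_{j\in S_k}\av{a_jD_j[(\theta_{k+1}-\theta_k)(h-y)]}\Bigr|\le C\varepsilon_k .
\]
(ii) Let $k=0$ and $J=\sum_jD_j[\theta_0(h)]$. For arbitrary signs,
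\[
 \sum_j\av{a_jD_j[\theta_0(h)]}=\Bigl\langle\frac{\sum_ja_jd_j}{m_0}\,J\Bigr\rangle+O(\sqrt\Delta).
\]
\end{lemma}

\begin{proof}
Put $V=\sum_{j\in S_k}a_j\lambda_j/\Lambda$, with $V=0$ where $\varphi_k=0$. We first check that $V$ satisfies the three bounds in~\eqref{adm}, in the sense of $\prec$. The first two follow from~\eqref{symbols} and the bounds on $1/\Lambda$.

For the third, we may assume that $\varphi_k$ is nonzero at $x$ or $x^i$. Then both points lie in $\Omega$ and have $m_k\ge\eta-K\Delta\ge\eta/2$. By~\eqref{prod},
\begin{equation}\label{quotient}
 \Lambda\,D_iV=\sum_{j\in S_k}\bigl(\lambda_jD_ia_j+a_j(x^i)D_i\lambda_j\bigr)-V(x^i)D_i\Lambda .
\end{equation}
Here $|a_j(x^i)|\le C\omega_k(x)$, and hence $V(x^i)\prec\omega_k(x)$. In the monotone case, \eqref{symbols} and Definition~\ref{def:size} give $D_iV\prec\omega_kw_i(\Delta^{-1/2}+K/m_k)$. This suffices because $K/\eta=\Delta^{-1/2}$. For arbitrary signs and $k=0$, they give $D_iV\prec\omega_0w_i(\Delta^{-1/2}+K)$, which also suffices.

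Now let $R$ be smooth, supported in $|\xi|\le c/8$, and subject to these three bounds. Average~\eqref{transfer} over $(p,x)$. By~\eqref{russo}, the first sum on the right becomes $-\av{\partial_p\Gamma}$. To the second apply~\eqref{score}, with the indicator vector of the complement of $S_k$. By~\eqref{local} and~\eqref{holder}, each of the three sums contributes at most $C\varepsilon_k$.

For (i), take $R=\hat\Psi V$. By~\eqref{lambda}, $\sum_{j\in S_k}a_jD_je_\xi=V\sum_{j\in S_k}D_je_\xi$, so the left side of~\eqref{transfer} is the required sum.

For (ii), take $y=0$ and $R=\hat\kappa(\xi)(V(\xi)-V(0))/(\ii\xi)$, which inherits the bounds on $V$. Since $D_j[\theta_0(h)]=\Delta^{-1}\int\hat\kappa\lambda_je_\xi\,d\xi$, the left side of~\eqref{transfer} equals $\sum_ja_jD_j[\theta_0(h)]-V(0)J$. Finally, $V(0)=\sum_ja_jd_j/m_0$ and $\varepsilon_0\le C\sqrt\Delta$.
\end{proof}

\begin{lemma}\label{lem:U}
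If $h$ is monotone, then $U_k\le C$ for all $k$. Consequently $\sum_k\varepsilon_k\le C\sqrt\Delta$.
\end{lemma}

\begin{proof}
Fix $k$ and $y$. Put $a_j=\varphi_k^4\,\eta/\max\{m_k,\eta\}$ for $j\in S_k$ and $a_j=0$ otherwise. Then $\sum_ja_jd_j=\eta\varphi_k^4$. For $j\in S_k$, positivity and decay of $\kappa$ give
\[
 D_j[\theta_k(h-y)]\ge\frac{d_j}{C\delta_k}\,1[|h-y|\le\delta_k],\qquad D_j[\theta_0(h-y)]\le\frac{Cd_jb_0}\Delta .
\]
Expand $\theta_k=\theta_0+\sum_{l<k}(\theta_{l+1}-\theta_l)$ and apply Lemmas~\ref{lem:occ}(i) and~\ref{lem:transfer}(i):
\[
 \frac\eta{\delta_k}\av{\varphi_k^4\,1[|h-y|\le\delta_k]}\le C\eta+C\sum_{l<k}\varepsilon_l .
\]
This holds for every $y$, and $b_k$ is dominated by a summable combination of such indicators. Since $\sqrt\Delta\le\eta$,
\[
 U_k\le C+C\sum_{l<k}2^{-l/4}(1+U_l)^{3/4}.
\]
Thus $U=\max_{l\le k}U_l$ satisfies $U\le C+C(1+U)^{3/4}$, which bounds it independently of $k$.
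\end{proof}

\subsection{The attribution near a crossing}

Let $k(j)$ be the largest $k$ with $j\in S_k$.

\begin{proposition}\label{prop:local}
Put $u=\beta(q)/f'(q)$. For every score,
\begin{equation}\label{signedlocal}
 \sum_j\bigl|\av{\varphi_0^4D_jv}-u_j\bigr|\le C(\eta+\Delta\sqrt n).
\end{equation}
For a monotone score,
\begin{equation}\label{monolocal}
 \sum_j\bigl|\av{\varphi_{k(j)}^4D_jv}-u_j\bigr|\le C\eta .
\end{equation}
\end{proposition}

\begin{proof}
Take $y=0$ and fix $\sigma\in\{\pm1\}^n$. Put $a_j=\sigma_j\varphi_0^4$ for~\eqref{signedlocal} and $a_j=\sigma_j\varphi_{k(j)}^4$ for~\eqref{monolocal}. It suffices to compare $\sum_j\av{a_jD_jv}$ with $\sigma\cdot u$.

\emph{Step 1 (smoothing the threshold).} The function $G_k=(\theta-\theta_k)(h)$ satisfies $|G_k|\le Cb_k$. For $T\subseteq S_k$, \eqref{prod}, \eqref{score} and~\eqref{adm} give
\begin{equation}\label{unsmooth}
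 \Bigl|\sum_{j\in T}\sigma_j\av{\varphi_k^4D_jG_k}\Bigr|\le C\Bigl\langle\omega_kb_k\Bigl(\Delta^{-1/2}+\Bigl|\sum_{j\in T}\sigma_j\tilde x_j\Bigr|\Bigr)\Bigr\rangle .
\end{equation}
In the signed case, take $k=0$ and $T=S_0$. By Lemma~\ref{lem:occ}(i), replacing $v$ by $\theta_0(h)$ costs at most $C(\sqrt\Delta+\Delta\sqrt n)$.

In the monotone case, use for feature $j$ the expansion
\[
 \theta=\theta_0+\sum_{l<k(j)}(\theta_{l+1}-\theta_l)+(\theta-\theta_{k(j)}).
\]
At most $2/\delta_k$ features have $k(j)=k$. By~\eqref{unsmooth} and~\eqref{holder}, their last terms contribute at most $C\varepsilon_k$. For each $l$, the family $a_j1[k(j)>l]$ is admissible at scale $l$, so the middle terms contribute at most $C\varepsilon_l$ by Lemma~\ref{lem:transfer}(i). By Lemma~\ref{lem:U}, replacing $v$ by $\theta_0(h)$ costs at most $C\sqrt\Delta$ in total.

\emph{Step 2 (identifying the shares).} In the monotone case, $\varphi_{k(j)}\ne\varphi_0$ implies $m_{k(j)}<2\eta$. At a given $x$, all such $j$ lie in the first $S_k$ with $m_k(x)<2\eta$. Their contributions $d_j$ therefore sum to at most $2\eta$. In both cases, $m_0$ and $f'(q)$ are bounded below on $\Omega$, so
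\[
 \frac{\sum_ja_jd_j}{m_0}=\varphi_0^4\bigl(\sigma\cdot u+O(\eta+W_\sigma+W_{\one})\bigr).
\]
Also $|J|\le Cb_0/\Delta$. Lemmas~\ref{lem:transfer}(ii) and~\ref{lem:occ} now give
\[
 \sum_j\av{a_jD_j[\theta_0(h)]}=(\sigma\cdot u)\av{\varphi_0^4J}+O(\eta).
\]

\emph{Step 3 (total mass).} By~\eqref{prod}, \eqref{russo} and~\eqref{rare},
\[
 \av{\varphi_0^4J}=-\av{(\chi^4)'\psi^4\theta_0(h)}+O(\eta^4).
\]
On the support of $\chi'$ we have $|f(p)|\ge3c\rho/4$. There, Chebyshev's inequality and~\eqref{rare} give $\E_p[\psi^4\theta_0(h)]=1[p>q]+O(\eta^2)$. The function $\chi^4$ rises from $0$ to $1$ before $q$ and falls back to $0$ after $q$. Hence $\av{\varphi_0^4J}=1+O(\eta^2)$. Since $\|u\|_1\le1/c$, the proof is complete.
\end{proof}

\subsection{Completion of the proofs}\label{app:end}

\begin{proof}[Proof of Theorem~\ref{t1}]
Both $\Sh(v)$ and $u$ are probability vectors, so we may assume that $\eta$ is small. Put $s_j=\av{\varphi_{k(j)}^4D_jv}$. Monotonicity gives $0\le s_j\le\Sh_j(v)$. Therefore
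\[
 \|\Sh(v)-s\|_1=1-\sum_js_j\le\|u-s\|_1,
\]
and~\eqref{monolocal} gives $\|\Sh(v)-u\|_1\le2\|u-s\|_1\le C\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
By regularity and~\eqref{moments}, $\Var_pv_y\le Cp(1-p)\Delta^2/\dist(p,Q)^4$. Thus~\eqref{bessel} gives
\begin{equation}\label{far}
 \sum_j|\E_pD_jv_y|\le C\sqrt n\,\min\Bigl\{\frac1{\sqrt{p(1-p)}},\ \frac\Delta{\dist(p,Q)^2}\Bigr\}.
\end{equation}
Integrating, $\|\Sh(v_y)\|_1\le C\sqrt{n\Delta}$. Also $\|\Fus(y)\|_1\le c^{-2}$ and $n\Delta\ge1$. This proves the theorem when $\eta$ is bounded below.

Suppose $\eta$ is small, and construct $\chi_q,\psi_q$ at each $q\in Q$. By Rolle's theorem and $|f''|\le K$, distinct crossings are at least $2c/K$ apart, so their windows are disjoint. Insert into $\Sh_j(v_y)=\av{D_jv_y}$ the partition
\[
 1=\sum_q\chi_q^4\psi_q^4+\sum_q\chi_q^4(1-\psi_q^4)+\Bigl(1-\sum_q\chi_q^4\Bigr).
\]
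By~\eqref{signedlocal}, the first part gives $\Fus(y)$ with error $C(\eta+\Delta\sqrt n)$. At a downward crossing, negating $h$ reverses the signs of both $D_jv$ and $\beta$, so the contribution is again $\beta(q)/|f'(q)|$.

For the second part, use~\eqref{prod} to move $1-\psi_q^4$ inside $D_j$. Then~\eqref{bessel} and~\eqref{rare} bound its $\ell_1$ norm by $C(\rho\sqrt n\,\eta^2+\eta^4)$. The third part is supported where $\dist(p,Q)\ge\rho$, so~\eqref{far} bounds it by $C\Delta\sqrt n/\rho$. Each of these errors is at most $CK\Delta\sqrt n$.
\end{proof}

\section{Deferred Proof of Theorem~\ref{t3}}\label{app:mean}

Use the kernel and identities of Section~\ref{app:transfer} with $c=1/2$, now for all integers $k$ and without cutoffs. Constants are absolute. Put $B=1+I$ and $Y=(h(\mathbf0),h(\one))$, an interval of length at most one. Choose $k_0$ such that $\delta=\delta_{k_0}$ is within a factor of two of $(\Delta/B)^{1/3}$.

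\emph{Step 1 (one bump).} Fix $k\ge k_0$ and $y\in Y$, and put $G_y=\Psi((h-y)/\delta_k)$. Let $\sigma$ be the sign vector of $\Sh(G_y)$. Define
\[
 \tau=\sqrt{B\delta_k},\qquad V=\frac{\sum_{j\in S_k}\sigma_j\lambda_j}{\Lambda+\tau}.
\]
Monotonicity gives $|\Lambda+\tau|\ge(m_k+\tau)/2$. By~\eqref{symbols} and the computation in~\eqref{quotient},
\[
 V\prec1,\qquad D_iV\prec\frac{w_i+\sum_j|D_iD_jh|}\tau .
\]
By~\eqref{lambda}, $\sum_{j\in S_k}\sigma_jD_je_\xi=V\sum_{j\in S_k}D_je_\xi+\ii\xi\tau Ve_\xi/\delta_k$.

Apply~\eqref{transfer} with $R=\hat\Psi V$. Its first sum averages to $\Gamma(\one)-\Gamma(\mathbf0)$, by completeness. Treat the features outside $S_k$ by~\eqref{score}, both for $\Gamma$ and for $G_y$. Let $a$ and $a'$ be the restrictions of $\sigma$ and $\one$ to those features. Then~\eqref{local} gives
\[
 \|\Sh(G_y)\|_1\le Cb_k(\mathbf0)+Cb_k(\one)
 +C\Bigl\langle b_k\Bigl(\frac\tau{\delta_k}+\frac{1+\sum_{i,j}|D_iD_jh|}\tau+\frac{|a\cdot\tilde x|+|a'\cdot\tilde x|}{p(1-p)}\Bigr)\Bigr\rangle .
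\]
Integrate over $y\in Y$. Since $\int b_k\,dy\le\delta_k$, the terms not involving $a,a'$ contribute at most $C\sqrt{B\delta_k}$. The vectors $a,a'$ vanish for $k\le0$. For $k>0$ their norms are at most $\delta_k^{-1/2}$, and H\"older's inequality with~\eqref{moments} gives
\[
 \int_Y\E_p[b_k|a\cdot\tilde x|]\,dy\le C\delta_k^{3/4}\,\delta_k^{-1/2}(p(1-p))^{1/4}.
\]
This is valid although $a$ depends on $y$, and it also holds for $a'$. Since $(p(1-p))^{-3/4}$ is integrable, these terms contribute at most $C\delta_k^{1/4}$.

For all but finitely many $y$, we have $\theta_k(h-y)\to v_y$ as $k\to\infty$. Summing over $k\ge k_0$ gives
\begin{equation}\label{mean1}
 \int_Y\|\Sh(v_y)-\Sh(\theta_{k_0}(h-y))\|_1\,dy\le C(\sqrt{B\delta}+\Delta^{1/4}).
\end{equation}

\emph{Step 2 (the smooth step).} Put $\kappa_\delta(t)=\kappa(t/\delta)/\delta$ and extend $y\mapsto\Fus(y)$ by zero outside $Y$. Then
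\[
 (\kappa_\delta*\Fus)_j(y)=\av{d_j\,\kappa_\delta(f(p)-y)}.
\]
The difference $D_j[\theta_{k_0}(h-y)]$ is $d_j$ times an average of $\kappa_\delta(h+t-y)$ over values $|t|\le\Delta$. Translating $\kappa_\delta$ by $s$ changes it by at most $C|s|/\delta$ in $L^1$. Since $\E_p|h-f(p)|\le\sqrt\Delta$ and $\sum_jd_j\le1$,
\begin{equation}\label{mean2}
 \int_Y\|\Sh(\theta_{k_0}(h-y))-(\kappa_\delta*\Fus)(y)\|_1\,dy\le C\sqrt\Delta/\delta .
\end{equation}

\emph{Step 3 (removing the smoothing).} A nonconstant monotone score has $f'>0$ on $(0,1)$. With $\tau=\sqrt{B\delta}$, define $F(f(p))=\beta(p)/(f'(p)+\tau)$ and $F=0$ outside $Y$. Then
\[
 \int\|\Fus(y)-F(y)\|_1\,dy=\int_0^1\frac{\tau f'}{f'+\tau}\,dp\le\tau .
\]
Since $\int_0^1\|\beta'\|_1\,dp\le I$, the total variation of $F$ in $\ell_1$ is at most $2+2I/\tau$. Therefore
\begin{equation}\label{mean3}
 \int\|\Fus(y)-(\kappa_\delta*\Fus)(y)\|_1\,dy\le2\tau+C\delta(1+I/\tau)\le C\sqrt{B\delta}.
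\end{equation}
Adding~\eqref{mean1}, \eqref{mean2} and~\eqref{mean3} gives the bound $CB^{1/3}\Delta^{1/6}$. \qed

\end{document}
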